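# A Short Proof of the Bahadur–Ghosh Representation for Quantiles When Applying Variance-Reduction Techniques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Nakayama construct confidence intervals for a simulated quantile from a Bahadur–Ghosh representation. Their theorem assumes that the distribution function has a positive derivative at the quantile. It also assumes that the estimator of this function is monotone with probability tending to one, has negligible local increments of error, and is asymptotically normal at the quantile. This paper gives a short proof of both parts of that theorem under the original hypotheses. We regard the scaled remainder as the length of a random interval, observe that each fixed point lies in the interval with vanishing probability, and apply Fatou's lemma. The proof needs no Ghosh lemma, partition, or uniform approximation. We then recover the central limit theorem and the confidence intervals, and verify the hypotheses for the standard variance-reduction techniques assuming finite second moments and a positive limiting variance.

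**Additional Key Words and Phrases:** Bahadur representation, confidence interval, Fatou's lemma, quantile, variance reduction

## 1. INTRODUCTION

A random variable $X$ with cumulative distribution function (CDF) $F$ has $p$-quantile $\xi_p=\inf\{x:F(x)\ge p\}$, where $0<p<1$. If $X$ is a portfolio loss, then $\xi_p$ is a value-at-risk. If $X$ is the duration of a project, then $\xi_p$ is the earliest deadline met with probability at least $p$. When $F$ is accessible only through simulation, one estimates $F$ and inverts the estimate. *Crude Monte Carlo* (CMC) uses the empirical CDF of independent and identically distributed (i.i.d.) outputs, and a *variance-reduction technique* (VRT) replaces it with an estimator designed to be more accurate.

Quantile estimators have been developed for control variates [Hsu and Nelson 1990; Hesterberg and Nelson 1998], correlation induction [Avramidis and Wilson 1998], importance sampling [Glynn 1996], and importance sampling with stratification [Glasserman et al. 2000]. Chu and Nakayama [2012] give a common theory of confidence intervals for many such estimators. Their main result, Theorem 3.1 of their paper, extends the representations of Bahadur [1966] and Ghosh [1971] to CDF estimators satisfying three general assumptions. It says that the quantile estimator is a linear function of the estimated CDF at $\xi_p$, up to a negligible remainder, even when the level $p$ is perturbed. A central limit theorem (CLT) and a variance estimator follow quickly.

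The difficulty is that the assumptions describe the CDF estimator at deterministic points, whereas the quantile estimator is random. Chu and Nakayama handle this by citing a lemma of Ghosh and verifying its hypotheses. The other standard approach first strengthens pointwise convergence to locally uniform convergence; see, e.g., Hjort and Pollard [1993].

We show that neither intermediate result is needed. After scaling, the absolute remainder is the length of the interval between the quantile estimator and its linear approximation. The expected length of a random set is the integral of the probabilities that it covers individual points. Information at deterministic points is therefore already in the right form, and one application of Fatou's lemma finishes the proof.

The ingredients are classical. Our initial linearization is that of Ghosh and of Chu and Nakayama. Converting an inequality for a quantile into one for a CDF is standard; see Einmahl and He [2026] for a recent use. The formula for expected length is a case of Tonelli's theorem associated with Robbins [1944], and applying Fatou's lemma to a complement is the device behind the convergence theorem of Pratt [1960]. Our contribution is to combine them into a proof of the representation. We know of no earlier proof in this form.

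Section 2 reviews the existing arguments. Section 3 states the representation and its consequences and explains the new proof. Sections 4 and 5 treat particular VRTs, and Section 6 concludes. The appendix contains all the proofs.

## 2. REVIEW OF QUANTILE ESTIMATION AND EARLIER PROOFS

Fix $0<p<1$. Throughout, $F$ is differentiable at $\xi_p$ with $f(\xi_p)>0$, where $f=F'$. In particular, $F(\xi_p)=p$. Put $\phi_p=1/f(\xi_p)$. For a real function $G$, let $G^{-1}(q)=\inf\{x:G(x)\ge q\}$, with $\inf\emptyset=\infty$. We write $I(\cdot)$ for an indicator, and $\xrightarrow{P}$ and $\xrightarrow{L}$ for convergence in probability and in distribution as $n\to\infty$.

For CMC, let $F_n(x)=n^{-1}\sum_{j=1}^n I(X_j\le x)$. The scaled error $V_n=\sqrt n\,[F_n^{-1}(p)-\xi_p]$ is the point at which the nondecreasing function

$$H_n(t)=\phi_p\sqrt n\,[F_n(\xi_p+t/\sqrt n)-p]$$

becomes nonnegative. For each fixed $t$, the difference between $H_n(t)$ and $t-W_n$ vanishes in probability, where $W_n=\phi_p\sqrt n\,[p-F_n(\xi_p)]$. One wants to conclude that $V_n-W_n\xrightarrow{P}0$, but a random value of $t$ cannot simply be substituted. The shortest complete arguments we know are of two kinds.

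Ghosh [1971] proves that the conclusion holds if $W_n$ is bounded in probability and

$$P\{V_n\le t,\ W_n\ge t+\epsilon\}\to0,\qquad P\{V_n\ge t+\epsilon,\ W_n\le t\}\to0$$

for all $t$ and all $\epsilon>0$. To prove this lemma, one confines $W_n$ to a large interval, partitions the interval finely, and adds the error probabilities over the cells. To apply it, one verifies the two limits. This is the route of Chu and Nakayama [2012].

Alternatively, one uses monotonicity on a fine grid to make the approximation uniform on compact sets, and then localizes the crossing point; compare Jurečková [1977]. Hjort and Pollard [1993] give a convex counterpart, consisting of a pointwise-to-uniform lemma and a lemma on the proximity of minimizers. Arguments based on the inversion lemma of Vervaat [1972] or on the functional delta method [van der Vaart 1998, Chapter 21] also start from a uniform approximation, which here would first have to be proved.

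## 3. BAHADUR–GHOSH REPRESENTATION WHEN APPLYING VRTS

Let $\tilde F_n$ be an estimator of $F$ computed with budget $n$, and set $\tilde\xi_{q,n}=\tilde F_n^{-1}(q)$. Estimators are taken to be measurable, and $\tilde\xi_{q,n}$ may be infinite. A quantity that is undefined on an event of vanishing probability may be given any value there. The sequences $a_n$, $p_n$ and $h_n$ below are deterministic.

The following assumptions are those of Chu and Nakayama [2012].

**ASSUMPTION A1.** *The event $M_n$ that $\tilde F_n$ is nondecreasing satisfies $P(M_n)\to1$.*

This leaves room for control variates, which can assign negative weights to observations.

**ASSUMPTION A2.** *Whenever $a_n=O(n^{-1/2})$,*

$$\sqrt n\,\big[(\tilde F_n-F)(\xi_p+a_n)-(\tilde F_n-F)(\xi_p)\big]\xrightarrow{P}0. \tag{1}$$

Thus the estimation error at a nearby deterministic point is almost the same as at $\xi_p$.

**ASSUMPTION A3.** *There is a constant $0<\psi_p<\infty$ such that $\sqrt n\,[\tilde F_n(\xi_p)-p]\xrightarrow{L}N(0,\psi_p^2)$.*

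Theorems 3.1–3.3 are the results that carry the same numbers in Chu and Nakayama [2012].

**THEOREM 3.1.** *Assume A1–A3 and $f(\xi_p)>0$. Consider either of the following cases.*

*(i) $p_n=p+O(n^{-1/2})$ and $\dot\xi_{p_n}=\xi_p+\phi_p(p_n-p)$.*

*(ii) $f$ exists and is continuous near $\xi_p$, (1) holds for every $a_n\to0$, $p_n\to p$, and $\dot\xi_{p_n}=F^{-1}(p_n)$.*

*Then*

$$\tilde\xi_{p_n,n}=\dot\xi_{p_n}-\frac{\tilde F_n(\xi_p)-p}{f(\xi_p)}+\tilde R_n,\qquad\text{where }\sqrt n\,\tilde R_n\xrightarrow{P}0. \tag{2}$$

To describe the proof, we use the notation of Section 2 and let $J_n$ be the open interval between $V_n$ and $W_n$. A point $t$ can belong to $J_n$ only if $H_n(t)$ and its approximation $t-W_n$ disagree in sign, which has vanishing probability. Moreover, deleting $J_n$ from $(W_n-1,W_n+1)$ leaves a set of length exactly $2-\min(1,|V_n-W_n|)$. Hence

$$2-E\big[\min(1,|V_n-W_n|)\big]=\int_{-\infty}^{\infty}P\{|t-W_n|<1,\ t\notin J_n\}\,dt. \tag{3}$$

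The integrand converges pointwise to a function with integral 2, so Fatou's lemma forces the expectation to zero.

Identity (3) takes the place of both Ghosh's lemma and the pointwise-to-uniform step. There is no mesh, localization radius, or tolerance to choose. The two signs of the remainder are treated together, and no preliminary bound on $V_n$ is required. Cases (i) and (ii) differ only in a calculus step.

*Remark.* Theorem 3.1 remains true when the normal limit in A3 is replaced by any distribution on the real line, including a point mass. We justify this immediately after the proof.

Taking $p_n=p$ gives the CLT.

**THEOREM 3.2.** *Assume A1–A3 and $f(\xi_p)>0$, and let $\kappa_p=\psi_p\phi_p$. Then $\sqrt n\,(\tilde\xi_{p,n}-\xi_p)/\kappa_p\xrightarrow{L}N(0,1)$.*

A confidence interval also requires an estimator of $\phi_p$. For a bandwidth $h\ne0$, define the one-sided and central differences

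$$\tilde\phi_{p,n,1}(h)=\frac{\tilde\xi_{p+h,n}-\tilde\xi_{p,n}}{h},\qquad \tilde\phi_{p,n,2}(h)=\frac{\tilde\xi_{p+h,n}-\tilde\xi_{p-h,n}}{2h}.$$

Fix $i\in\{1,2\}$, $r\ge1$, and real weights $w_1,\dots,w_r$ with sum 1. Given nonzero bandwidths $h_{n,j}$, let $\tilde\phi_{p,n}=\sum_{j=1}^r w_j\tilde\phi_{p,n,i}(h_{n,j})$.

**THEOREM 3.3.** *Assume A1–A3 and $f(\xi_p)>0$. Consider either of the following cases.*

*(i) $h_{n,j}=c_j/\sqrt n$ for nonzero constants $c_j$.*

*(ii) $f$ exists and is continuous near $\xi_p$, (1) holds for every $a_n\to0$, and each bandwidth satisfies $h_{n,j}\to0$ and $1/h_{n,j}=O(\sqrt n)$.*

*Then $\tilde\phi_{p,n}\xrightarrow{P}\phi_p$. If also $\tilde\psi_{p,n}\xrightarrow{P}\psi_p$, then with $\tilde\kappa_{p,n}=\tilde\psi_{p,n}\tilde\phi_{p,n}$,*

$$\sqrt n\,(\tilde\xi_{p,n}-\xi_p)/\tilde\kappa_{p,n}\xrightarrow{L}N(0,1).$$

*Consequently, for $0<\alpha<1$, the interval $[\tilde\xi_{p,n}\pm z_\alpha\tilde\kappa_{p,n}/\sqrt n]$ covers $\xi_p$ with probability tending to $1-\alpha$, where $z_\alpha$ is the standard normal $(1-\alpha/2)$-quantile.*

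The next two sections verify the assumptions and supply $\tilde\psi_{p,n}$ for particular VRTs. The proofs of Theorems 3.1–3.3 do not depend on them.

## 4. IMPORTANCE SAMPLING, STRATIFIED SAMPLING, AND ANTITHETIC VARIATES

These three methods all average nondecreasing random functions, so one argument covers them. Fix positive constants $\lambda_1,\dots,\lambda_k$ and $\gamma_1,\dots,\gamma_k$, each list with sum 1. Let $n$ range over values for which every $n_i=\gamma_i n$ is an integer. Consider

$$\tilde F_n(x)=\sum_{i=1}^k\frac{\lambda_i}{n_i}\sum_{j=1}^{n_i}G_{ij}(x),\qquad\text{where }\sum_{i=1}^k\lambda_iE[G_i(x)]=F(x)\text{ for all }x. \tag{4}$$

Here the $G_{ij}$ are independent, and $G_{ij}$ is a copy of a nondecreasing random function $G_i$.

For importance sampling with stratification, let $P_*$ be the sampling measure and $L$ the likelihood ratio of the original measure with respect to $P_*$. Let $Y$ be a stratification variable with strata $S_1,\dots,S_k$, and let $\lambda_i=P_*\{Y\in S_i\}$. Draw $(X,L)$ under $P_*$ conditionally on $Y\in S_i$. The two estimators in Section 4 of Chu and Nakayama [2012] correspond to

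$$G_i(x)=I(X\le x)L\qquad\text{and}\qquad G_i(x)=1-I(X>x)L.$$

For antithetic variates, take $k=1$ and $G_1(x)=[I(X\le x)+I(X'\le x)]/2$, where $X$ and $X'$ each have CDF $F$.

Let $s_{i,n}^2(x)$ be the sample variance, with divisor $n_i$, of $G_{i1}(x),\dots,G_{in_i}(x)$. Define

$$\psi_p^2=\sum_{i=1}^k\frac{\lambda_i^2}{\gamma_i}\operatorname{Var}[G_i(\xi_p)],\qquad \tilde\psi_{p,n}^2=\sum_{i=1}^k\frac{\lambda_i^2}{\gamma_i}\,s_{i,n}^2(\tilde\xi_{p,n}).$$

**THEOREM 4.1.** *Let $\tilde F_n$ be given by (4). Assume $f(\xi_p)>0$, and $E[G_i(x)^2]<\infty$ for all $i$ and all $x$ near $\xi_p$. Then*

*(i) A1 holds, (1) holds for every $a_n\to0$, and $\sqrt n\,[\tilde F_n(\xi_p)-p]\xrightarrow{L}N(0,\psi_p^2)$, where $\psi_p$ may be zero;*

*(ii) $\tilde\psi_{p,n}^2\xrightarrow{P}\psi_p^2$. For antithetic variates, the same limit holds for the estimator*

$$\frac12\Big[p(1-2p)+\frac1n\sum_{j=1}^nI(X_j\le\tilde\xi_{p,n},\ X_j'\le\tilde\xi_{p,n})\Big]. \tag{5}$$

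By the remark in Section 3, representation (2) therefore holds in case (i), and also in case (ii) when $f$ is continuous near $\xi_p$. If $\psi_p>0$, then A3 holds and Theorems 3.2 and 3.3 apply.

The moment condition is automatic for antithetic variates. For importance sampling, it requires a second moment of $L$ on the relevant tail, and so follows from the moment of order $2+\epsilon$ that Chu and Nakayama assume. Dominated convergence replaces their Hölder estimates.

## 5. CONTROL VARIATES

Let $(X_j,C_j)$, $j=1,\dots,n$, be i.i.d. copies of $(X,C)$, where $\nu=E[C]$ is known. Write $\bar C_n$ and $\hat\sigma_n^2$ for the sample mean and sample variance (with divisor $n$) of the controls. The estimator studied by Hesterberg and Nelson [1998] is

$$\tilde F_n(x)=F_n(x)-\hat\beta_n(x)(\bar C_n-\nu),\qquad \hat\beta_n(x)=\frac1{n\hat\sigma_n^2}\sum_{j=1}^nI(X_j\le x)(C_j-\bar C_n), \tag{6}$$

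with $\hat\beta_n=0$ if $\hat\sigma_n=0$. Put $\beta=\operatorname{Cov}[I(X\le\xi_p),C]/\operatorname{Var}[C]$.

**THEOREM 5.1.** *Let $\tilde F_n$ be given by (6). Assume $f(\xi_p)>0$ and $0<\operatorname{Var}[C]<\infty$. Then the conclusions of Theorem 4.1(i) hold with $\psi_p^2=p(1-p)-\beta^2\operatorname{Var}[C]$. Moreover,*

$$p(1-p)-\hat\beta_n(\tilde\xi_{p,n})^2\,\hat\sigma_n^2\xrightarrow{P}\psi_p^2. \tag{7}$$

The consequences are the same as for Theorem 4.1. To obtain $\tilde\psi_{p,n}$ from (5) or (7), take the square root of the positive part.

## 6. CONCLUDING REMARKS

Under A1–A3 and $f(\xi_p)>0$, the Bahadur–Ghosh representation follows from a linearization at one point, a comparison of signs, and Fatou's lemma. Under the additional hypotheses of case (ii), the same argument covers levels that approach $p$ arbitrarily slowly. Integration is what allows the proof to stay at deterministic points throughout.

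As in the original theorem, the conclusion is convergence in probability. The argument does not give almost-sure rates such as those of Bahadur [1966], which need stronger assumptions.

## APPENDIX

Beyond calculus and the basic rules for convergence of random variables (continuous mapping, Slutsky's theorem, and Markov's inequality), the proof of Theorem 3.1 uses two facts; see Billingsley [1995]. Tonelli's theorem permits interchanging an expectation and an integral of a nonnegative jointly measurable function. Fatou's lemma states that $\liminf\int g_n\ge\int\liminf g_n$ for nonnegative measurable functions $g_n$.

**PROOF OF THEOREM 3.1.** Write $\xi=\xi_p$, $\phi=\phi_p$ and $x_n=\dot\xi_{p_n}$, and define

$$V_n=\sqrt n\,(\tilde\xi_{p_n,n}-x_n),\qquad W_n=\phi\sqrt n\,[p-\tilde F_n(\xi)],\qquad H_n(t)=\phi\sqrt n\,[\tilde F_n(x_n+t/\sqrt n)-p_n].$$

Then $\sqrt n\,\tilde R_n=V_n-W_n$. By A3, $W_n\xrightarrow{L}W$ for a nondegenerate normal random variable $W$. Let $J_n$ be the set of real numbers strictly between $V_n$ and $W_n$.

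*Step 1: linearization.* Fix a real $t$, and put $a_n=x_n+t/\sqrt n-\xi$. We first check that

$$\phi\sqrt n\,[F(\xi+a_n)-p_n]\to t. \tag{8}$$

In case (i), $a_n=\phi(p_n-p)+t/\sqrt n=O(n^{-1/2})$, so (8) follows from $F(\xi+a_n)=p+a_n/\phi+o(n^{-1/2})$. In case (ii), $f$ is positive near $\xi$, so $F$ is continuous and strictly increasing there. Hence $x_n\to\xi$, $a_n\to0$, and $F(x_n)=p_n$ for large $n$. The mean value theorem and the continuity of $f$ then give (8).

In both cases (1) applies to $a_n$, so $D_n(t)=H_n(t)-(t-W_n)$ satisfies

$$D_n(t)=\phi\sqrt n\,\big[(\tilde F_n-F)(\xi+a_n)-(\tilde F_n-F)(\xi)\big]+\phi\sqrt n\,[F(\xi+a_n)-p_n]-t\ \xrightarrow{P}\ 0.$$

*Step 2: signs.* On $M_n$, the definition of $\tilde F_n^{-1}(p_n)$ gives $H_n(t)<0$ if $t<V_n$, and $H_n(t)\ge0$ if $t>V_n$. If also $t\in J_n$, it follows that $H_n(t)(t-W_n)\le0$, and therefore $|t-W_n|\le|D_n(t)|$. By Slutsky's theorem, $|t-W_n|-|D_n(t)|\xrightarrow{L}|t-W|$, and this limit is positive almost surely. Together with A1, this yields

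$$P\{t\in J_n\}\le P(M_n^c)+P\{|t-W_n|-|D_n(t)|\le0\}\to0. \tag{9}$$

*Step 3: integration.* The set $(W_n-1,W_n+1)\setminus J_n$ has length $2-\min(1,|V_n-W_n|)$, including when $V_n=\pm\infty$. By (9), the probability that it contains a given $t$ tends to $P\{|t-W|<1\}$. Tonelli's theorem and Fatou's lemma now give

$$
\begin{aligned}
2-\limsup_{n\to\infty}E\big[\min(1,|V_n-W_n|)\big]
&=\liminf_{n\to\infty}\int_{-\infty}^\infty P\{|t-W_n|<1,\ t\notin J_n\}\,dt\\
&\ge\int_{-\infty}^\infty P\{|t-W|<1\}\,dt=2.
\end{aligned}
$$

Thus $E[\min(1,\sqrt n\,|\tilde R_n|)]\to0$, and (2) follows from Markov's inequality. □

To justify the remark in Section 3, let $W$ have any distribution on the real line. The limits in Steps 2 and 3 remain valid whenever none of $t-1$, $t$, $t+1$ is an atom of $W$. This excludes only countably many $t$, which do not affect the integrals.

**PROOF OF THEOREM 3.2.** Set $p_n=p$ in (2), and apply A3 and Slutsky's theorem. □

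**PROOF OF THEOREM 3.3.** As in Chu and Nakayama [2012], we subtract two copies of the representation. Let $h_n$ be one of the sequences $\pm h_{n,j}$. Using (2) at levels $p+h_n$ and $p$, with remainders $\tilde R_n'$ and $\tilde R_n$, we obtain

$$\tilde\phi_{p,n,1}(h_n)=\frac{\dot\xi_{p+h_n}-\xi_p}{h_n}+\frac{\sqrt n\,(\tilde R_n'-\tilde R_n)}{\sqrt n\,h_n}.$$

The last term vanishes in probability because $1/(\sqrt n\,h_n)$ is bounded. The first term equals $\phi_p$ in case (i) and tends to $(F^{-1})'(p)=\phi_p$ in case (ii). Since $\tilde\phi_{p,n,2}(h)$ is the average of $\tilde\phi_{p,n,1}(h)$ and $\tilde\phi_{p,n,1}(-h)$, and the weights sum to 1, we get $\tilde\phi_{p,n}\xrightarrow{P}\phi_p$.

If $\tilde\psi_{p,n}\xrightarrow{P}\psi_p$, then $\tilde\kappa_{p,n}\xrightarrow{P}\kappa_p>0$. Theorem 3.2 and Slutsky's theorem give the remaining assertions. □

**PROOF OF THEOREM 4.1.** Write $\xi=\xi_p$. The estimator is always nondecreasing, so A1 holds. The normal limit follows from the i.i.d. CLT in each of the $k$ independent groups.

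For $\delta\ge0$, let $\Delta_i(\delta)=G_i(\xi+\delta)-G_i(\xi-\delta)\ge0$. By (4) and the continuity of $F$ at $\xi$,

$$\lambda_iE[\Delta_i(\delta)]\le F(\xi+\delta)-F(\xi-\delta)\to0\quad\text{as }\delta\downarrow0.$$

The decreasing limit of $\Delta_i(\delta)$ is therefore zero almost surely. Since $\Delta_i(\delta)$ is square integrable for small $\delta$, dominated convergence gives $E[\Delta_i(\delta)^2]\to0$. The left side of (1) has mean zero and variance at most $\sum_i\lambda_i^2E[\Delta_i(|a_n|)^2]/\gamma_i$, which tends to zero whenever $a_n\to0$. This proves (i).

Next, any random sequence $y_n\xrightarrow{P}\xi$ satisfies

$$B_{i,n}(y_n):=\frac1{n_i}\sum_{j=1}^{n_i}[G_{ij}(y_n)-G_{ij}(\xi)]^2\xrightarrow{P}0. \tag{10}$$

Indeed, for $\epsilon,\delta>0$, monotonicity and Markov's inequality give

$$P\{B_{i,n}(y_n)>\epsilon\}\le P\{|y_n-\xi|>\delta\}+E[\Delta_i(\delta)^2]/\epsilon,$$

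and we let $n\to\infty$ and then $\delta\downarrow0$.

By (i), Theorem 3.1, and the remark following it, we may take $y_n=\tilde\xi_{p,n}$. The sample standard deviation is a seminorm bounded by the root mean square, so $|s_{i,n}(y_n)-s_{i,n}(\xi)|^2\le B_{i,n}(y_n)$. The law of large numbers gives $s_{i,n}^2(\xi)\xrightarrow{P}\operatorname{Var}[G_i(\xi)]$, and hence $\tilde\psi_{p,n}^2\xrightarrow{P}\psi_p^2$.

For antithetic variates, $G_{1j}$ takes values in $\{0,\tfrac12,1\}$, and the indicator in (5) is $I(G_{1j}(y_n)=1)$. Replacing $y_n$ with $\xi$ thus changes the average in (5) by at most $4B_{1,n}(y_n)$. By the law of large numbers, (5) converges in probability to

$$\tfrac12\big[p(1-2p)+P\{X\le\xi,\ X'\le\xi\}\big]=\operatorname{Var}[G_1(\xi)].\qquad\square$$

**PROOF OF THEOREM 5.1.** Write $\xi=\xi_p$. We use throughout that $\sqrt n\,(\bar C_n-\nu)$ is bounded in probability and that $\hat\sigma_n^2\xrightarrow{P}\operatorname{Var}[C]>0$. When $\hat\sigma_n>0$, estimator (6) has the weighted form of Hesterberg and Nelson [1998]:

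$$\tilde F_n(x)=\frac1n\sum_{j=1}^n\Big[1-\frac{(C_j-\bar C_n)(\bar C_n-\nu)}{\hat\sigma_n^2}\Big]I(X_j\le x).$$

For every $\epsilon>0$,

$$P\Big\{\max_{j\le n}|C_j-\nu|>\epsilon\sqrt n\Big\}\le\epsilon^{-2}E\big[(C-\nu)^2I(|C-\nu|>\epsilon\sqrt n)\big]\to0.$$

Hence $\max_j|C_j-\bar C_n|\,|\bar C_n-\nu|\xrightarrow{P}0$. All the weights are therefore positive with probability tending to one, which proves A1.

The empirical CDF $F_n$ is the case $k=1$, $G_1(x)=I(X\le x)$ of (4), so it satisfies (10), and (1) for every $a_n\to0$. The Cauchy–Schwarz inequality gives $|\hat\beta_n(y_n)-\hat\beta_n(\xi)|\le B_{1,n}(y_n)^{1/2}/\hat\sigma_n$. With the law of large numbers, this shows that

$$\hat\beta_n(y_n)\xrightarrow{P}\beta\quad\text{whenever }y_n\xrightarrow{P}\xi. \tag{11}$$

The left sides of (1) for $F_n$ and $\tilde F_n$ differ by $[\hat\beta_n(\xi+a_n)-\hat\beta_n(\xi)]\sqrt n\,(\bar C_n-\nu)$. By (11), this vanishes in probability for every $a_n\to0$, proving (1) for $\tilde F_n$. Likewise,

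$$\sqrt n\,[\tilde F_n(\xi)-p]-\frac1{\sqrt n}\sum_{j=1}^n\big[I(X_j\le\xi)-p-\beta(C_j-\nu)\big]\xrightarrow{P}0.$$

The summands are i.i.d. with mean zero and variance $\psi_p^2$, so the normal limit follows. Finally, Theorem 3.1 and the remark following it give $\tilde\xi_{p,n}\xrightarrow{P}\xi$, and (11) yields (7). □
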